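\documentclass[twoside]{article}

\title{\sc Evaluating Plans with Independence Models:\\ A Complete Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ci{\perp}
\def\ra{\rightarrow}
\newcommand{\m}[1]{\mathcal{#1}}

\begin{document}
\maketitle

\begin{abstract}
A plan is a sequence of interventions. Its effect is usually identified by assuming that each intervention is unconfounded given some covariates observed before it. When these assumptions are stated as conditional independences, without a causal graph, only sufficient conditions for identification are known. In this paper, we give a necessary and sufficient condition that applies to any set of such assumptions and any number of interventions. We show that every identifiable effect is given by a weighting formula in which propensities alternate between the denominator and the numerator. The sequential back-door criterion turns out to be complete for two interventions but not for three. With four, an effect may be identifiable although no ordinary inverse probability weighting formula is valid. Finally, we prove that deciding identifiability is PSPACE-complete.
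\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper, we determine when the effect of a plan can be computed from observed quantities, given only a list of statements of no confounding. Each statement says that one intervention in the plan is unconfounded for some variables, given some covariates observed before it. Assumptions of this kind, known as sequential ignorability, underlie the g-formula \cite{Robins1986} and inverse probability weighting \cite{Robinsetal2000}. Pearl and Robins \cite{PearlRobins1995} showed how to read them off a causal graph, which led to the sequential back-door criterion. Dawid and Didelez \cite{DawidDidelez2010} studied them as conditional independences involving a regime indicator. Pe\~{n}a \cite[Theorems 3 and 4]{Pena2017} proved the sequential back-door criterion for an arbitrary independence model, so that no causal graph needs to exist. His conditions are sufficient, and he left the search for necessary ones as future work.

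With a causal graph, the problem is well understood. There are complete identification algorithms \cite{HuangValtorta2006,ShpitserPearl2006} and a complete criterion for sequential adjustment \cite{Jungetal2024}, although the {\em do}-calculus has recently been shown to be incomplete when only some marginals are observed \cite{Kivvaetal2026}. Without a graph, much less is known. For instance, the general theory of estimation from shared conditional distributions in \cite{Grahametal2024} takes identifiability as an assumption. Moreover, the implication problem for unrestricted conditional independences is undecidable \cite{KuhneYashfe2022,Li2023}, so it is not obvious that an effective answer should exist.

We solve the problem for the whole class of independences in which Pe\~{n}a's conditions for plans are stated. We call them plan triplets. Our results are the following.
\begin{itemize}
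\item An effect is identifiable from a set of plan triplets if and only if a sequence of simple reweighting moves leads from the interventional to the observational regime. The sequence may have to go back and forth in time. It yields an explicit formula of polynomial size (Theorem \ref{the:main}).

\item The same moves characterize the covariate sets for which inverse probability weighting is valid (Theorem \ref{the:ordinary}).

\item The sequential back-door criterion is necessary for up to two interventions, and also for final outcomes when the triplets are those of a causal graph (Theorem \ref{the:nested}). In general, it is not necessary for three interventions (Example \ref{ex:three}). For four, even ordinary inverse probability weighting with arbitrary covariate sets falls short (Example \ref{ex:four}).

\item Deciding identifiability is PSPACE-complete (Theorem \ref{the:pspace}). So, unless NP $=$ PSPACE, there is no complete criterion that consists in exhibiting some sets and checking them in polynomial time.
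\end{itemize}
The main difficulty is necessity. From the mere absence of a sequence of moves, we must build two causal models that satisfy all the triplets, agree on everything observable, and disagree on the effect.

Section \ref{sec:preliminaries} states the problem. Section \ref{sec:representation} represents a set of plan triplets by states and moves, and constructs the two models. Section \ref{sec:operations} derives the results above. Section \ref{sec:discussion} discusses their scope.

\section{Preliminaries}\label{sec:preliminaries}

This section recalls the setting of \cite{Pena2017} in a shorter notation. All the random variables have finite domains. Juxtaposition of sets denotes union, and a variable is identified with its singleton. The observed variables are the treatments $X = X_1 \ldots X_n$ and a set $U$ of covariates and outcomes. We are given sets
\[
N_1 \subseteq \ldots \subseteq N_n \subseteq N_{n+1} = U,
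\]
where $N_k$ contains the variables observed before $X_k$. We write $x$ for a value of $X$, and $x_{<k}$ for its first $k-1$ entries. Given a real function $h$ on the domain of $U$ and a set $S \subseteq U$, we write $h(S)$ for the marginal $\sum_{U \setminus S} h$.

A {\em system} consists of a strictly positive observational distribution $p(U X)$ and, for each $x$, distributions $q_1, \ldots, q_{n+1}$ over $U$ such that
\begin{equation}\label{eq:past}
q_k(N_k) = p(N_k | x_{<k}) \text{ for all } 1 \leq k \leq n+1.
\end{equation}
We read $q_k$ as the distribution of $U$ given $X=x$ in the regime where $X_1, \ldots, X_{k-1}$ are observed and $X_k, \ldots, X_n$ are intervened on. Thus, $q_1$ is the effect of the plan $x$, and $q_{n+1} = p(U | x)$. Equation (\ref{eq:past}) says that interventions do not affect the past, as assumed in \cite[Equations (1) and (2)]{Pena2017}. We omit $x$ from the notation. Unless otherwise stated, equations are meant to hold for every $x$.

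A {\em plan triplet} at stage $k$, with $1 \leq k \leq n$, is an expression
\[
A \ci F_k | B \text{ with } B \subseteq N_k \text{ and } A \subseteq U \setminus B.
\]
A system satisfies it if $q_k(A | B) = q_{k+1}(A | B)$. The triplet is {\em trivial} if $A = \emptyset$. Here, $F_k$ indicates whether $X_k$ is intervened on, and the triplet abbreviates the one written $A \, \tilde{\perp} \, F_{X_k} | I_{X_{k+1}} \ldots I_{X_n} X B$ in \cite{Pena2017}. In terms of potential outcomes, it says that the value of $A$ under the plan $x$ is independent of the event $X_k = x_k$, given $B$ and $X_{<k} = x_{<k}$. Note that $A$ may contain past, intermediate and final variables.

For $B \subseteq N_k$, define the propensity $\pi_k(B) = p(x_k | x_{<k}, B)$ and the weight
\begin{equation}\label{eq:weight}
w_{k,B} = \frac{q_k(B)}{q_{k+1}(B)} = \frac{p(x_k | x_{<k})}{\pi_k(B)},
\end{equation}
where the second equality follows from Equation (\ref{eq:past}). So, the weights are positive and determined by $p$. The triplet $A \ci F_k | B$ is equivalent to
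\begin{equation}\label{eq:triplet}
q_k(A B) = w_{k,B} \, q_{k+1}(A B).
\end{equation}

Let $\m{M}$ denote a set of plan triplets, and let $Y \subseteq U$ denote a non-empty set of target variables. The effect on $Y$ is {\em identifiable} from $\m{M}$ if, for every choice of finite domains, any two systems that satisfy $\m{M}$ and have the same $p$ also have the same $q_1(Y)$. A formula for $q_1(Y)$ is {\em valid} if it holds in every system that satisfies $\m{M}$.

The {\em ordinary weighting formula} with covariate sets $C_k \subseteq N_k$ is
\begin{equation}\label{eq:ordinary}
q_1(Y) = \sum_{U \setminus Y} \frac{p(U, x)}{\pi_1(C_1) \cdots \pi_n(C_n)}.
\end{equation}
The {\em sequential back-door criterion} asks for nested sets $C_1 \subseteq \ldots \subseteq C_n$ with $C_k \subseteq N_k$ such that $Y \setminus C_k \ci F_k | C_k$ follows from $\m{M}$ for all $k$. Then, $n$ applications of Equation (\ref{eq:triplet}) show that Equation (\ref{eq:ordinary}) is valid. Theorems 3 and 4 in \cite{Pena2017} are the case $C_k = Z_1 \ldots Z_k$, with the result rewritten as a g-formula by the chain rule.

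\section{Representation}\label{sec:representation}

In this section, we represent $\m{M}$ by a finite set of states connected by moves. We first bring $\m{M}$ into a normal form.

Let $\m{B}_k$ denote the family of conditioning sets of the triplets in $\m{M}$ at stage $k$. We say that $B \in \m{B}_k$ {\em covers} a set $S$ at stage $k$ if $S \subseteq A B$ for some triplet $A \ci F_k | B$ in $\m{M}$. In that case, Equation (\ref{eq:triplet}) also holds with $S B$ in place of $A B$, by marginalization. For distinct $B, B' \in \m{B}_k$, we write $B \ra B'$ if $B$ covers $B'$. We call $\m{M}$ {\em normal} if, at every stage $k$, the relation $\ra$ has no directed cycle and some set covers $N_k$.

The next lemma combines the intersection property with a cycle argument that goes back to Studen\'y \cite{Studeny1992}. See \cite{SagivWalecka1982} for its counterpart in database theory.

\begin{lemma}\label{lem:normal}
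Every set of plan triplets can be transformed in polynomial time into a normal set that is satisfied by exactly the same systems.
\end{lemma}

\begin{proof}
Let $B_1 \ra \ldots \ra B_r \ra B_{r+1} = B_1$ be a cycle at stage $k$, and let $B = \bigcap_i B_i$. Replace every triplet $A \ci F_k | B_i$ with $A (B_i \setminus B) \ci F_k | B$. By Equation (\ref{eq:triplet}), the old and new sets are equivalent if each of them implies that $w_{k,B_i} = w_{k,B}$ for all $i$. The new set does so by marginalization.

For the old set, take expectations with respect to $q_{k+1}(N_k)$, which is strictly positive. Note that $w_{k,C} = E[w_{k,D} | C]$ whenever $C \subseteq D \subseteq N_k$. Since $B_i$ covers $B_{i+1}$, we have that $w_{k,B_i B_{i+1}} = w_{k,B_i}$ and, thus, $w_{k,B_{i+1}} = E[w_{k,B_i} | B_{i+1}]$. Hence,
\[
E[(w_{k,B_i} - w_{k,B_{i+1}})^2] = E[w_{k,B_i}^2] - E[w_{k,B_{i+1}}^2].
\]
The right-hand sides add up to zero around the cycle, so all the $w_{k,B_i}$ are the same function. This function does not depend on any variable outside $B$, because such a variable is outside some $B_i$. Therefore, it equals its conditional expectation given $B$, which is $w_{k,B}$.

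Each replacement reduces $|\m{B}_k|$, so no cycle remains after at most $|\m{M}|$ replacements. Finally, if $N_k$ is not covered at stage $k$, add the trivial triplet $\emptyset \ci F_k | N_k$. This creates no cycle, since no arrow enters $N_k$.
\end{proof}

For the rest of this section, $\m{M}$ is normal. Fix a linear order $\prec$ on each $\m{B}_k$ such that $B \ra B'$ implies $B' \prec B$. Note that the empty set comes first if it is in $\m{B}_k$.

A {\em state at position} $k$, with $1 \leq k \leq n+1$, is a tuple $\sigma = (\sigma_1, \ldots, \sigma_n)$ of families $\sigma_j \subseteq \m{B}_j$ such that $|\sigma_j|$ is odd for $j<k$ and even for $j \geq k$. Its {\em support} $S(\sigma)$ is the union of $Y$ and all the sets in $\sigma_1, \ldots, \sigma_n$. The {\em initial} state has all its families empty, so it is at position 1. A state is {\em final} if it is at position $n+1$.

A {\em move at stage} $k$ applies to a state $\sigma$ at position $k$ or $k+1$, and it consists of two steps:
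\begin{enumerate}
\item Choose a set $B \in \m{B}_k$ that covers $S(\sigma)$ at stage $k$.
\item Add $B$ to $\sigma_k$ if it is absent, and remove it if it is present.
\end{enumerate}
The move exchanges the positions $k$ and $k+1$. It can be undone, because it does not change $S(\sigma) B$. A state is {\em reachable} if some sequence of moves leads to it from the initial state.

Given a state $\sigma$, list the members of $\sigma_j$ as $B_{j,1} \prec B_{j,2} \prec \ldots$, and let
\[
\omega_\sigma = \prod_{j=1}^n \prod_{i=1}^{|\sigma_j|} \big( w_{j,B_{j,i}} \big)^{(-1)^{i-1}}.
\]
The following lemma explains the purpose of these definitions.

\begin{lemma}\label{lem:sound}
If a move with the set $B$ joins a state $\sigma$ at position $k$ and a state $\tau$ at position $k+1$, then
\begin{equation}\label{eq:move}
\omega_\tau = w_{k,B} \, \omega_\sigma
\end{equation}
as a formal identity in the weights. Moreover, if $\sigma$ is a reachable state at position $k$, then $q_1(Y) = \sum_{U \setminus Y} \omega_\sigma \, q_k$ in every system that satisfies $\m{M}$.
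\end{lemma}

\begin{proof}
The set $B$ covers every member of $\sigma_k$ and $\tau_k$, so it is the last member of $\sigma_k \cup \tau_k$. Recall that $|\sigma_k|$ is even. If $B \notin \sigma_k$, then $B$ enters with exponent $1$. If $B \in \sigma_k$, then it had exponent $-1$ and it leaves. No other exponent changes, which proves Equation (\ref{eq:move}).

Now, let $A \ci F_k | B$ be a triplet in $\m{M}$ with $S(\sigma) \subseteq A B$. Both $\omega_\sigma$ and $\omega_\tau$ are functions of $A B$, and $Y \subseteq A B$. Then, Equations (\ref{eq:triplet}) and (\ref{eq:move}) give
\[
\sum_{U \setminus Y} \omega_\sigma \, q_k = \sum_{(A B) \setminus Y} \omega_\sigma \, w_{k,B} \, q_{k+1}(A B) = \sum_{U \setminus Y} \omega_\tau \, q_{k+1}.
\]
So, the sum in the lemma is preserved by moves. At the initial state, it equals $q_1(Y)$.
\end{proof}

The next two lemmas provide the converse. The first one builds a sequence of distributions that satisfies $\m{M}$, together with a perturbation that has one term for each reachable state. The terms are designed so that a marginal retains precisely those whose support it contains. The triplets then match the retained terms in pairs. To control what each marginal retains, we use additive secret sharing \cite{Itoetal1989}.

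\begin{lemma}\label{lem:construction}
There exist finite domains for the variables in $U$, a positive function $u_{k,B}$ of $B$ for each $k$ and $B \in \m{B}_k$, a function $\xi_0$ of $Y$, strictly positive distributions $g_1, \ldots, g_{n+1}$ over $U$, and real functions $d_1, \ldots, d_{n+1}$ of $U$, each summing to zero, with the following properties. Let $\Omega_\sigma$ denote $\omega_\sigma$ with $u$ in place of $w$.
\begin{itemize}
\item[(a)] For every triplet $A \ci F_k | B$ in $\m{M}$,
\[
g_k(A B) = u_{k,B} \, g_{k+1}(A B) \text{ and } d_k(A B) = u_{k,B} \, d_{k+1}(A B).
\]
\item[(b)] For every state $\tau$ at position $k$, the sum $\sum_U \xi_0 \, \Omega_\tau \, d_k$ equals $2/3$ if $\tau$ is reachable, and $0$ otherwise.
\item[(c)] If no final state is reachable, then $d_k(N_k) = 0$ for all $1 \leq k \leq n+1$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{The domains}

For each stage $k$ and each non-empty $B \in \m{B}_k$, give every variable in $B$ a new digit in $\mathbb{Z}_3$. Let $\xi_{k,B} \in \{-1,0,1\}$ denote the sum of these digits modulo 3. Likewise, give every variable in $Y$ a new digit, and let $\xi_0 \in \{-1,0,1\}$ denote their sum modulo 3. The value of a variable is the tuple of its digits. We call the functions $\xi$ {\em secrets}. A secret is {\em visible} in $S \subseteq U$ if its set ($B$ or $Y$) is contained in $S$, and {\em hidden} otherwise.

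Let $\lambda$ denote the uniform distribution over $U$. Different secrets use different digits, and a hidden secret has a digit outside $S$. So, under $\lambda$ and given $S$, the visible secrets are fixed and the hidden ones are independent and uniform. Thus, for every function $\varphi$ of the secrets,
\begin{equation}\label{eq:marginal}
(\lambda \varphi)(S) = \lambda(S) \cdot (\text{average of } \varphi \text{ over the secrets hidden in } S).
\end{equation}

\underline{The distributions $g_k$}

Fix a stage $k$. Let $B_1 \prec \ldots \prec B_r$ be the non-empty sets in $\m{B}_k$, and write $\xi_i$ for $\xi_{k,B_i}$. Consider the Markov chain where $\xi_1$ is uniform, and $\xi_{i+1}$ is a copy of $\xi_i$ with probability $1/2$ and a fresh uniform value otherwise. Let $\kappa_k$ denote its density with respect to the uniform distribution on $\{-1,0,1\}^r$. This density is strictly positive. Define
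\[
u_{k,B_i} = 1 + 2^{i-r-1} \xi_i, \qquad u_{k,\emptyset} = 1, \qquad u_k = u_{k,B_r},
\]
with $\kappa_k = u_k = 1$ if $r=0$. In the chain, $E[\xi_r | \xi_1, \ldots, \xi_i] = 2^{i-r} \xi_i$. Hence,
\begin{equation}\label{eq:chain}
E[u_k] = 1 \text{ and } E[u_k | \xi_1, \ldots, \xi_i] = u_{k,B_i}.
\end{equation}
Having done this for every stage, let
\[
g_k = \lambda \prod_{j=1}^n \kappa_j \prod_{j=k}^n u_j.
\]
This is a strictly positive distribution, since the stages use different secrets.

Consider a triplet $A \ci F_k | B$ in $\m{M}$. By Equation (\ref{eq:marginal}), each of $g_k(A B)$ and $g_{k+1}(A B)$ is $\lambda(A B)$ times one factor per stage, and only the factors of stage $k$ differ. Their ratio is the expectation of $u_k$ in the chain, given the secrets of stage $k$ that are visible in $A B$. If $\xi_{k,B'}$ is visible, then $B$ covers $B'$, so $B' = B$ or $B' \prec B$. Therefore, either $B = \emptyset$ and no secret of stage $k$ is visible, or $\xi_{k,B}$ is the last visible one. In both cases, the ratio is $u_{k,B}$ by Equation (\ref{eq:chain}). This proves the first half of (a).

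\underline{The perturbations $d_k$}

For a non-empty $B \in \m{B}_k$, the function $u_{k,B}$ takes three distinct positive values. So, $1$, $u_{k,B}$ and $1/u_{k,B}$ are linearly independent functions of $\xi_{k,B}$, because a non-zero polynomial of degree at most two cannot have three roots. Hence, there is a real function $\alpha_{k,B}$ of $\xi_{k,B}$ such that
\begin{equation}\label{eq:alpha}
\langle \alpha_{k,B} \rangle = 1 \text{ and } \langle \alpha_{k,B} \, u_{k,B} \rangle = \langle \alpha_{k,B} / u_{k,B} \rangle = 0,
\end{equation}
where $\langle \cdot \rangle$ denotes the uniform average. Let $\alpha$ be the product of all the $\alpha_{k,B}$, and let $\alpha_S$ be the product of those whose secret is visible in $S$. Let $\m{R}_k$ denote the set of reachable states at position $k$. Define
\[
d_k = \lambda \, \xi_0 \, \alpha \sum_{\sigma \in \m{R}_k} \Omega_\sigma^{-1}.
\]
We claim that, for every $S \subseteq U$,
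\begin{equation}\label{eq:key}
d_k(S) = \lambda(S) \sum_{\sigma \in \m{R}_k : \, S(\sigma) \subseteq S} \xi_0 \, \alpha_S \, \Omega_\sigma^{-1}.
\end{equation}
To see it, apply Equation (\ref{eq:marginal}) to the term of $\sigma$, which is a product of functions of one secret each. If $Y \not\subseteq S$, then $\xi_0$ is hidden and averages to zero. If $B \not\subseteq S$ for some $B \in \sigma_j$, then the factor $\alpha_{j,B} \, u_{j,B}^{\pm 1}$ averages to zero by Equation (\ref{eq:alpha}). Otherwise, $S(\sigma) \subseteq S$ and the factor of each hidden secret is just $\alpha_{j,B}$, which averages to one. This proves the claim. Taking $S = \emptyset$ shows that $d_k$ sums to zero.

\underline{Proof of the second half of (a)}

Consider a triplet $A \ci F_k | B$ in $\m{M}$. The move with $B$ at stage $k$ applies to every state at position $k$ or $k+1$ whose support is contained in $A B$, and it leaves the support inside $A B$. Thus, it is a bijection
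\[
\{ \sigma \in \m{R}_k : S(\sigma) \subseteq A B \} \longrightarrow \{ \tau \in \m{R}_{k+1} : S(\tau) \subseteq A B \}.
\]
Corresponding states satisfy $\Omega_\sigma^{-1} = u_{k,B} \, \Omega_\tau^{-1}$ by Equation (\ref{eq:move}). The result follows from Equation (\ref{eq:key}) with $S = A B$.

\underline{Proof of (b)}

The sum in (b) equals $\langle \xi_0^2 \rangle \sum_{\sigma \in \m{R}_k} \langle \alpha \, \Omega_\tau / \Omega_\sigma \rangle$, and $\langle \xi_0^2 \rangle = 2/3$. If $\sigma = \tau$, then the corresponding summand is one. If $\sigma \neq \tau$, then $\sigma_j \neq \tau_j$ for some $j$. These two families have sizes of the same parity, so their symmetric difference has at least two members. One of them is a non-empty set $B$. Then, $u_{j,B}$ has exponent $\pm 1$ in $\Omega_\tau / \Omega_\sigma$, and the summand is zero by Equation (\ref{eq:alpha}).

\underline{Proof of (c)}

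If $\m{R}_{n+1}$ is empty, then $d_{n+1} = 0$. Assume that $d_{k+1}(N_{k+1}) = 0$, which implies that $d_{k+1}(N_k) = 0$. Since $\m{M}$ is normal, some $B \subseteq N_k$ covers $N_k$ at stage $k$. Marginalizing (a) gives $d_k(N_k) = u_{k,B} \, d_{k+1}(N_k) = 0$. The result follows by induction.
\end{proof}

It remains to turn a sequence of distributions into a system. We do so with an acyclic structural model that has one hidden confounder.

\begin{lemma}\label{lem:system}
Let $g_1, \ldots, g_{n+1}$ be strictly positive distributions over $U$, and let $0 < \eta < 1$ satisfy $\eta \, g_{k+1} < g_k$ for all $k$. Then, there is a system with binary treatments such that
\begin{itemize}
\item[(a)] $q_k = g_k$ for all $k$ when $x = (1, \ldots, 1)$,
\item[(b)] it satisfies every plan triplet $A \ci F_k | B$ for which $g_k(A | B) = g_{k+1}(A | B)$, and
\item[(c)] $p$ depends only on $\eta$ and the marginals $g_1(N_1), \ldots, g_{n+1}(N_{n+1})$.
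\end{itemize}
\end{lemma}

\begin{proof}
Draw a hidden vector $H = (H_v)_{v \in U}$ from $g_1$. Then, generate the observed variables in the order $N_1, X_1, N_2 \setminus N_1, X_2, \ldots, X_n, U \setminus N_n$, as follows. As long as all the previous treatments equal 1, a variable $v \in U$ takes the value $H_v$, and $X_k$ equals 1 with probability $\eta \, g_{k+1}(H) / g_k(H)$. Once some treatment equals 0, all the later variables are independent and uniform. An intervention replaces the mechanism of a treatment by a constant. Equation (\ref{eq:past}) holds because $N_k$ and $X_{<k}$ are generated before $X_k$.

By induction, the joint probability of $H$ and $X_1 = \ldots = X_{k-1} = 1$ is $\eta^{k-1} g_k(H)$. Fix $x$, and let $j$ be the index of its first zero, with $j = n+1$ if there is none. Then, the distribution of $H$ given $X_{<k} = x_{<k}$ is
\[
h_k = g_k \text{ if } k \leq j, \qquad h_k = \frac{g_j - \eta \, g_{j+1}}{1 - \eta} \text{ if } k > j.
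\]
Moreover, $q_k$ is the product of $h_k(N_j)$ and the uniform distribution over $U \setminus N_j$. This proves (a). The probability of $x$ is positive and depends only on $\eta$, and $p(U | x) = q_{n+1}$. So, $p$ is strictly positive and (c) holds.

For (b), there is nothing to prove if $k > j$, because then $q_k = q_{k+1}$. If $k \leq j$, then $h_k$ and $h_{k+1}$ are linear combinations of $g_k$ and $g_{k+1}$, so they have the same conditional distribution of $A$ given $B$. Since $B \subseteq N_k \subseteq N_j$, this remains true after replacing the variables outside $N_j$ with independent uniform ones.
\end{proof}

\section{Operations}\label{sec:operations}

We now use the states and moves to evaluate plans and to check covariate sets. We then determine the cost of these operations.

\subsection{Plan Evaluation}

The following theorem is our main result. By Lemma \ref{lem:normal}, assuming normality entails no loss of generality.

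\begin{theorem}\label{the:main}
Let $\m{M}$ be a normal set of plan triplets. The effect on $Y$ is identifiable from $\m{M}$ if and only if some final state is reachable. Moreover, for every final state $\sigma$, the formula
\begin{equation}\label{eq:alternating}
q_1(Y) = \sum_{U \setminus Y} p(U, x) \prod_{k=1}^n \frac{\pi_k(B_{k,2}) \, \pi_k(B_{k,4}) \cdots}{\pi_k(B_{k,1}) \, \pi_k(B_{k,3}) \, \pi_k(B_{k,5}) \cdots},
\end{equation}
where $B_{k,1} \prec B_{k,2} \prec \ldots$ are the members of $\sigma_k$, is valid if and only if $\sigma$ is reachable.
\end{theorem}

\begin{proof}
Let $\sigma$ be final. Every $|\sigma_k|$ is odd, so the numerators in Equation (\ref{eq:weight}) contribute the factor $\prod_k p(x_k | x_{<k}) = p(x)$ to $\omega_\sigma$. Thus, the right-hand side of Equation (\ref{eq:alternating}) is
\[
f_\sigma = \sum_{U \setminus Y} \omega_\sigma \, q_{n+1}.
\]
If $\sigma$ is reachable, then the formula is valid by Lemma \ref{lem:sound}. Since it only involves $p$, the effect is identifiable.

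For the converses, take the objects in Lemma \ref{lem:construction}. Choose $\varepsilon > 0$ so small that every $g'_k = g_k + \varepsilon d_k$ is a strictly positive distribution. Apply Lemma \ref{lem:system} to the sequences $(g_k)$ and $(g'_k)$, with a common value of $\eta$. Both systems satisfy $\m{M}$ by Lemmas \ref{lem:construction}(a) and \ref{lem:system}(b). Fix $x = (1, \ldots, 1)$, and use primes for the second system. Lemma \ref{lem:construction}(b) for the initial state gives
\begin{equation}\label{eq:gap}
\sum_Y \xi_0 \, \big( q'_1(Y) - q_1(Y) \big) = 2 \varepsilon / 3 \neq 0.
\end{equation}
If no final state is reachable, then $p' = p$ by Lemmas \ref{lem:construction}(c) and \ref{lem:system}(c). So, the effect is not identifiable.

Finally, let $\sigma$ be any final state that is not reachable. Marginalizing Lemma \ref{lem:construction}(a) shows that $w_{k,B} = w'_{k,B} = u_{k,B}$ for all $B \in \m{B}_k$. Then, Lemma \ref{lem:construction}(b) gives
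\[
\sum_Y \xi_0 \, (f'_\sigma - f_\sigma) = \varepsilon \sum_U \xi_0 \, \Omega_\sigma \, d_{n+1} = 0.
\]
In view of Equation (\ref{eq:gap}), the formula fails in at least one of the two systems.
\end{proof}

The proof gives somewhat more than the statement. First, the criterion does not depend on the causal semantics adopted. Sufficiency only uses Equation (\ref{eq:past}) and the triplets at the value $x$ of interest, whereas the counterexamples are acyclic structural models that satisfy the triplets at every $x$.

Second, the theorem settles conditional effects too. If $W \subseteq U \setminus Y$, then $q_1(Y | W)$ is identifiable if and only if $q_1(Y W)$ is. Indeed, run the construction with $Y W$ as the target. Then, $d_1(W) = 0$ by Equation (\ref{eq:key}), so the two systems agree on $q_1(W)$ and disagree on $q_1(Y | W)$.

Third, it does not help to know that the given list contains all the plan triplets of the true system. To see it, pair the variables of each of our two systems with those of an independent copy of the true system, as in the product construction of \cite{GeigerPearl1993}. A plan triplet holds in a product if and only if it holds in both factors. So, the two products have exactly the listed triplets, and they still form a counterexample.

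\subsection{Covariate Selection}

We next characterize the covariate sets for which the ordinary weighting formula is valid. We say that $B \in \m{B}_k$ {\em represents} a set $C \subseteq N_k$ if $B \subseteq C$ and $B$ covers $C$ at stage $k$. In that case, $w_{k,C} = w_{k,B}$ and, thus, $\pi_k(C) = \pi_k(B)$. If $\m{M}$ is normal, then $C$ has at most one representative, because two of them would cover each other.

\begin{theorem}\label{the:ordinary}
Let $\m{M}$ be normal and $Y \not\subseteq N_n$. Equation (\ref{eq:ordinary}) is valid if and only if every $C_k$ has a representative $B_k \in \m{B}_k$ and the state $(\{B_1\}, \ldots, \{B_n\})$ is reachable.
\end{theorem}

\begin{proof}
If every $C_k$ has a representative, then the result follows from Theorem \ref{the:main}. Otherwise, add the trivial triplet $\emptyset \ci F_k | C_k$ for each $C_k$ without one. The new set is satisfied by the same systems. It is also normal. Indeed, suppose that a cycle contains $B \ra C_k \ra B'$. Then, $B$ covers $C_k$ and $B' \subseteq C_k$. We have that $B' \neq B$, because $B$ does not represent $C_k$. So $B \ra B'$, and there was already a cycle in $\m{M}$.

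Each added set $C_k$ represents itself. However, it covers no support, because $Y \not\subseteq C_k$. So, it occurs in the $k$-th family of no reachable state, and the formula is not valid by Theorem \ref{the:main}.
\end{proof}

The following theorem gives two situations where the sufficient conditions in \cite{PearlRobins1995,Pena2017} miss nothing. Let $G$ be a causal DAG over $U X$ and possibly some hidden variables, where no node in $N_k X_{<k}$ is a descendant of $X_k$. Let $G_k$ be obtained from $G$ by removing the edges into $X_{k+1}, \ldots, X_n$ and adding the edge $F_k \ra X_k$. Let $\m{M}_G$ denote the set of plan triplets $A \ci F_k | B$ such that $X B$ {\em d}-separates $A$ from $F_k$ in $G_k$.

\begin{theorem}\label{the:nested}
The effect on $Y$ is identifiable from $\m{M}$ if and only if the sequential back-door criterion is met, provided that either (i) $n \leq 2$, or (ii) $\m{M} = \m{M}_G$ and $Y \cap N_n = \emptyset$.
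\end{theorem}

\begin{proof}
We only need to prove necessity. Normalize $\m{M}$ by Lemma \ref{lem:normal}, and take a shortest sequence of moves from the initial state to a final one.

To prove case (i), let $B_n$ denote the set used in the last move. If $n=1$, then $B_1$ covers $Y$ and we take $C_1 = B_1$. If $n=2$, then the last move starts from a state $\sigma$ with $\sigma_1$ non-empty. Any $B_1 \in \sigma_1$ covers $Y$ at stage 1, because it was added by a move. Moreover, $B_2$ covers $Y B_1$ at stage 2. Then, $C_1 = B_1$ and $C_2 = B_1 B_2$ meet the criterion by decomposition and weak union.

To prove case (ii), note that the sequence has a move at every stage $k$. Normalization does not change the union $A B$ of a triplet, and the trivial triplets that it adds do not cover $Y$. So, $Y \subseteq A$ for some $A \ci F_k | B$ in $\m{M}_G$. We now use the following fact \cite{Tianetal1998,vanderZanderetal2019}: If two sets $P$ and $Q$ are {\em d}-separated in a DAG by some set $Z$ with $I \subseteq Z \subseteq R$, where $R$ is disjoint from $P Q$, then they are also {\em d}-separated by the set of nodes in $R$ that belong to $P Q I$ or are ancestors of it. We apply it with $P = Y$, $Q = F_k$, $I = X$ and $R = X N_k$. This shows that $Y \ci F_k | C_k$ is in $\m{M}_G$, where $C_k$ consists of the nodes in $N_k$ that are ancestors of $X Y$ in $G_k$. These sets are nested, because every edge of $G_k$ other than $F_k \ra X_k$ is in $G_{k+1}$.
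\end{proof}

The next two examples show what can happen beyond these cases. In both, $Y = y$ and $U = N_n \, y$ with $y \notin N_n$, and the relation $\ra$ is acyclic. We ignore the trivial triplets required for normality, since they allow no move. We write $+B$ for a move that adds $B$, and $-B$ for a move that removes it.

\begin{example}\label{ex:three}
Let $n=3$, $N_1 = a_1 a_2$ and $N_2 = N_3 = a_1 a_2 b_1 b_2$. Let $\m{M}$ consist of
\[
\begin{array}{ll}
y b_1 b_2 \ci F_1 | a_1, & y b_1 b_2 \ci F_1 | a_2,\\
y a_1 \ci F_2 | b_1, & y a_1 a_2 b_1 \ci F_2 | b_2,\\
y \ci F_3 | a_2 b_1.
\end{array}
\]
The moves $+a_1$, $+b_1$, $+b_2$, $-a_1$, $+a_2$, $-b_2$, $+a_2 b_1$ visit the positions $1, 2, 3, 2, 1, 2, 3, 4$. Therefore,
\[
q_1(y) = \sum_{a_2 b_1} \frac{p(y, a_2, b_1, x)}{\pi_1(a_2) \, \pi_2(b_1) \, \pi_3(a_2 b_1)}.
\]
The variables $a_1$ and $b_2$ are used in the derivation, but they do not appear in the result.

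However, Equation (\ref{eq:ordinary}) is not valid for any nested sets. By Theorem \ref{the:ordinary}, we would need $C_3 = a_2 b_1$, and $C_1 = a_1$ or $C_1 = a_2$. Nesting forces $C_1 = a_2$ and $b_2 \notin C_2$. Then, $C_2$ must be represented by $b_1$, so $C_2 \subseteq a_1 b_1$, which contradicts $C_1 \subseteq C_2$. Thus, the sequential back-door criterion fails, even if all the consequences of $\m{M}$ are available.
\end{example}

\begin{example}\label{ex:four}
Let $n=4$, $N_1 = a_1 a_2$, $N_2 = N_1 b_1 b_2 b_3$ and $N_3 = N_4 = N_2 c_1 c_2$. Let $D = a_2 b_1 b_2 b_3 c_1$, and let $\m{M}$ consist of
\[
\begin{array}{lll}
y b_1 b_2 c_1 c_2 \ci F_1 | a_1, & y b_1 b_2 c_1 c_2 \ci F_1 | a_2,\\
y a_1 \ci F_2 | b_1, & y a_1 b_1 c_1 c_2 \ci F_2 | b_2, & y a_2 b_1 b_2 c_1 c_2 \ci F_2 | b_3,\\
y a_1 b_1 \ci F_3 | c_1, & U \setminus c_2 \ci F_3 | c_2,\\
y \ci F_4 | D.
\end{array}
\]
The moves $+a_1$, $+b_1$, $+c_1$, $+c_2$, $+b_2$, $-a_1$, $+a_2$, $+b_3$, $-c_2$, $+D$ visit the positions $1, 2, 3, 4, 3, 2, 1, 2, 3, 4, 5$. Therefore,
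\[
q_1(y) = \sum_{D} \frac{p(y, D, x) \, \pi_2(b_2)}{\pi_1(a_2) \, \pi_2(b_1) \, \pi_2(b_3) \, \pi_3(c_1) \, \pi_4(D)}.
\]

However, Equation (\ref{eq:ordinary}) is not valid for any sets at all. Otherwise, by Theorem \ref{the:ordinary}, some sequence of moves would end in a final state with one set per stage. Its support is contained in $y D$, so it has $\sigma_1 = \{a_2\}$ and $\sigma_3 = \{c_1\}$. When $c_1$ is added for the last time, we must have $\sigma_1 = \{a_1\}$ and $\sigma_2 = \{b_1\}$. We only consider the states from that moment on. None of them allows a move with $b_1$, because $b_1$ does not cover $c_1$. So, the sequence ends with $\sigma_2 = \{b_1\}$.

Let $\tau$ be the first of these states with $\tau_1 = \{a_2\}$ and $\tau_2 = \{b_1\}$. Its position is at least 3, so it is entered by a move at stage 2. Since $b_2$ does not cover $a_2$, this move removes $b_3$ from $\{b_1, b_3\}$. Since $b_2$ does not cover $b_3$, the family $\{b_1, b_3\}$ was obtained by adding $b_3$ to $\{b_1\}$. Since $b_3$ does not cover $a_1$, we already had $\sigma_1 = \{a_2\}$ at that time. This contradicts the choice of $\tau$.
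\end{example}

\subsection{Complexity}

Pe\~{n}a \cite{Pena2017} observed that his criterion seems to call for an exhaustive search. We now determine the complexity of the identification problem itself. The input consists of $U$, the sets $N_k$ and $Y$, and the list of triplets in $\m{M}$.

We use Bennett's reversible pebble game \cite{Bennett1989}. It is played on a DAG with a single sink, which initially carries no pebbles. A pebble may be placed on an empty node, or removed from a node, only when all the parents of that node carry pebbles. Given the DAG and a number $s$, it is PSPACE-complete to decide whether one can end with a pebble on the sink alone, never using more than $s$ pebbles at a time \cite{Chan2013,Chanetal2015}.

\begin{theorem}\label{the:pspace}
It is PSPACE-complete to decide whether the effect on $Y$ is identifiable from a set of plan triplets. The same holds for deciding whether a given ordinary weighting formula is valid. Both problems remain PSPACE-complete when $Y$ is a single variable.
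\end{theorem}

\begin{proof}
\underline{Membership in PSPACE}

Normalization takes polynomial time, states have polynomial size, and moves can be checked in polynomial time. So, reachability is in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. By Theorem \ref{the:main}, this settles the first problem. For the second problem, add trivial triplets as in the proof of Theorem \ref{the:ordinary}, so that every $C_k$ has a representative, and apply Theorem \ref{the:main} again.

\underline{Hardness}

Take a DAG with nodes $1, \ldots, m$ in topological order, so that $m$ is the sink, and a number $1 \leq s \leq m$. Let $n = m+1$. The set $U$ consists of $y$ and the variables $t_k$ and $o_{k,i}$ for $1 \leq k \leq m$ and $1 \leq i \leq s$. Let $Y = y$, and let $N_k$ consist of the variables $t_j$ and $o_{j,i}$ with $j \leq k$. The triplets are the following.
\begin{enumerate}
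\item $U \setminus t_k \ci F_k | t_k$ for all $k \leq m$.
\item $A_{k,i} \ci F_k | o_{k,i}$ for all $k \leq m$ and $i \leq s$. Here, $A_{k,i}$ contains every variable except $t_k$, the variables $t_j$ such that $j$ is a parent of $k$, and the variables $o_{j,l}$ such that $j = k$ or $l = i$.
\item $y \, t_1 \ldots t_{m-1} \, o_{m,1} \ci F_{m+1} | \emptyset$.
\end{enumerate}
The only arrows are $t_k \ra o_{k,i}$. So, normalization just adds a trivial triplet at stage $m+1$, which allows no move.

We read $o_{k,i} \in \sigma_k$ as saying that pebble $i$ lies on node $k$. By the definition of $A_{k,i}$, in every reachable state each node carries at most one pebble, and each pebble lies on at most one node. The pebbles and the position determine the state, because the parity of $|\sigma_k|$ dictates whether $t_k \in \sigma_k$. The triplets of type 1 let us move freely among the positions $1, \ldots, m+1$ without changing the pebbles.

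Consider a move with $o_{k,i}$. It takes place at position $k$ or $k+1$, where $|\sigma_j|$ is odd for every $j<k$. For such a node $j$, we have that $t_j \in \sigma_j$ exactly when $j$ carries no pebble. So, the move requires all the parents of $k$ to carry pebbles, and it is legal in the pebble game. Conversely, every legal step that uses at most $s$ pebbles can be simulated. To place a pebble on $k$, go to position $k$, where $\sigma_k$ is empty, and add $o_{k,i}$ for an unused pebble $i$. To remove pebble $i$ from $k$, go to position $k+1$, where $\sigma_k = \{o_{k,i}\}$, and remove $o_{k,i}$.

Finally, the triplet of type 3 allows a move from position $m+1$ exactly when pebble 1 lies on the sink and no other node carries a pebble. The pebbles can be renamed, so a final state is reachable if and only if the game can be won with $s$ pebbles. Moreover, the only final state that can be reachable is the one that gives Equation (\ref{eq:ordinary}) with the sets $t_1, \ldots, t_{m-1}, o_{m,1}, \emptyset$. By Theorem \ref{the:main}, both problems are PSPACE-hard.
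\end{proof}

\section{Discussion}\label{sec:discussion}

We have characterized the effects that can be identified from any set of sequential ignorability assumptions, with no causal graph involved. For plans, this supplies the necessary conditions sought in \cite{Pena2017}. Dropping the graph changes the answer. When the triplets come from a graph, a final outcome is handled by one pass forward in time with growing covariate sets. In general, the derivation may have to return to earlier interventions and exchange the covariates chosen there. This identifies more effects, and it makes the problem PSPACE-complete. Still, the resulting formula is always short, since it uses each conditioning set at most once per stage.

Our results have two limits. First, completeness is relative to plan triplets. Independences of other kinds, such as those behind the front-door criterion, may identify further effects. It would be interesting to allow triplets that condition on variables observed after the intervention. Their weights are not observed quantities, so our argument does not cover them. Second, we do not restrict the domains of the covariates. If these are known to be small, then our criterion remains sufficient, but we have not shown it to be necessary. We also leave open the exact complexity of the problem for a fixed number of interventions.

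\end{document}
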